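# Learning Elementary Formal Systems without Deciding Membership

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether elementary formal systems (EFSs) can be learned by an algorithm too weak to decide membership in the languages they define. We use the PAC model of Miyano, Shinohara and Shinohara, which limits the time for writing a hypothesis but not the time for evaluating it. For the classes with hard membership that they examined, the answer reverses the order given by the VC-dimension. The classes VB-EFS(9, 2, 2, 1) and H-EFS(10, ∗, 1, ∗), of exponential dimension, are polynomial-time learnable. The classes H-EFS(m, ∗, ∗, r) and the length-bounded EFSs with m clauses, of polynomial dimension, are not, unless **NP** ⊆ **coNP**/poly. The last statement settles a problem that they left open. More generally, under the same assumption, pattern languages cannot be learned in polynomial time with hypotheses of length $poly(n,s)\,\varepsilon^{-\alpha}$ for any $\alpha<1$, even if hypotheses are interpreted by a noncomputable map. The exponent $\alpha=1$ is attainable. Finally, for large enough constants, H-EFS(m, k, t, r) is not **NC**-learnable unless **P** ⊆ **NC**/poly.

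**Keywords:** Elementary Formal System (EFS), PAC-learning, Membership Problem, Pattern Languages, Instance Compression, **NC**-learnable.

## §1 Introduction

An elementary formal system (EFS), in the sense of Smullyan,[21] is a finite set of definite clauses over words. For example, the system

$$\Gamma=\{\,p(xx)\leftarrow p(x),\quad p(01)\,\}$$

defines $L(\Gamma,p)=\{(01)^{2^i}\mid i\ge 0\}$. A system with the single clause $p(\pi)$ defines the pattern language $L(\pi)$ of Angluin.[1]

Miyano, Shinohara and Shinohara[15] classified EFSs by the number $m$ of clauses, the number $k$ of variable occurrences in a head, the number $t$ of atoms in a body, and the arity $r$. They proved that hereditary EFSs are polynomial-time learnable when all four are bounded. Their learner tests candidates against the examples, so it has to decide membership. They therefore set aside the classes in which membership is hard. For parallel learning they likewise set aside the hereditary systems themselves, which can define **P**-complete languages.

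Their definition of learning, however, only asks the learner to write down an accurate EFS. It never asks the learner to run one. This raises the question of the present paper: *when can a learner leave the hard computation to the system that it outputs?*

The known negative results do not answer it. The usual passage from hardness of the consistency problem to hardness of learning evaluates the hypothesis on the sample. Ten Cate et al.[3] stress this point for conjunctive queries, and get around it by using examples on which evaluation is easy. Ko and Tzeng[13] showed that consistency for patterns is $\Sigma_2^p$-complete, but this concerns hypotheses that are single patterns. Schapire[19] showed that pattern languages are not learnable in any representation unless **NP** ⊆ **P**/poly, but the representation must be evaluable in polynomial time. The same restriction is built into the prediction-hardness results of Sakamoto, Hirata and Arimura.[18] In particular, none of these results settles the problem, stated in the introduction of [15], of learning length-bounded EFSs with a fixed number of clauses.

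We answer the question for the four families with hard membership whose dimension was examined in [15]. The alphabet is $\{0,1\}$, and ∗ denotes the absence of a bound.

- The two families of *exponential* dimension are polynomial-time learnable. These are the variable-bounded EFSs with $m\ge9$, $k,t\ge2$, $r\ge1$, and the hereditary EFSs with $m\ge10$, $t\ge1$, $k=r=*$. The parameter ranges are exactly those for which exponential dimension was proved.
- The two families of *polynomial* dimension are not polynomial-time learnable unless **NP** ⊆ **coNP**/poly, an inclusion that would collapse the polynomial hierarchy.[24] These are the hereditary EFSs with only $m$ and $r$ bounded, and the length-bounded EFSs with only $m$ bounded.

The first statement starts from a folklore observation:[11] a hypothesis that need not be evaluated quickly may consist of the sample and a search program. We show that nine or ten clauses can hold such a hypothesis. These learners have no practical use, but they prove that hardness of membership, and even undecidability, is no obstacle in this model.

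The second statement is our main result. In these classes, only polynomially many bits of a hypothesis affect the words of length at most $n$, however large the sample is. We show that an efficient learner cannot condense its sample to this extent, even if the reader of the hypothesis has unlimited power and there are only two possible targets. Boosting makes the hypotheses of any learner in Schapire's setting short.[20] Our bound therefore covers all the learners excluded in [19], and also those whose short hypotheses cannot be evaluated, at the price of a stronger assumption.

The proof uses tools from the theory of instance compression, developed by Fortnow and Santhanam,[7] Drucker[6] and Dell.[5] Their theorems concern maps that preserve the OR or the AND of many instances, and a hypothesis need not preserve either. We replace this requirement by an argument about the two possible labels of one example. The same argument shows that bounded hereditary EFSs cannot be learned in parallel unless they can be evaluated in parallel, nonuniformly.

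## §2 Preliminaries

### 2.1 Patterns and Elementary Formal Systems

Let $\Sigma=\{0,1\}$, and let $\Sigma^{[n]}$ be the set of words of length at most $n$. We identify a language with its characteristic function.

A *pattern* is a nonempty word of constants from $\Sigma$ and variables. An *atom* is a predicate symbol of positive arity applied to patterns. A *clause* $A\leftarrow A_1,\dots,A_t$ has head $A$ and body $A_1,\dots,A_t$. Substitutions replace variables by nonempty patterns. A *proof tree* from an EFS $\Gamma$ is a finite tree of ground atoms in which each node and its children form an instance of a clause of $\Gamma$. For unary $p$, the language $L(\Gamma,p)$ consists of the words $w$ for which $p(w)$ has a proof tree.

A clause is

- *variable-bounded* if all its variables occur in its head;
- *hereditary* if every pattern of its body is a subword of a pattern of its head;
- *length-bounded* if, under every substitution, the total length of the patterns in its body is at most that in its head.

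The corresponding classes, with the four bounds of Section 1, are VB-EFS$(m,k,t,r)$, H-EFS$(m,k,t,r)$ and LB-EFS$(m,k,t,r)$. A *name* in such a class is the binary text of a pair $(\Gamma,p)$ that obeys the restrictions of the class.

### 2.2 Learnability and Statistical Distance

**Definition 2.1** (Miyano et al.[15])
A class is *polynomial-time learnable* if some randomized algorithm behaves as follows. It receives $\varepsilon,\delta,n,s$ and independent examples $\langle w,c(w)\rangle$. Here the target $c$ has a name of length at most $s$, and $w$ is drawn from an arbitrary distribution $P$ on $\Sigma^{[n]}$. In time polynomial in $1/\varepsilon,1/\delta,n,s$, it outputs a name in the class. With probability at least $1-\delta$, the named language $h$ has *error* $P(\{w\mid h(w)\ne c(w)\})$ less than $\varepsilon$.

**Definition 2.2**
A class is *learnable with short hypotheses* if the same holds for $\delta=1/10$ with the following changes.

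(a) The output is any binary word $\nu$. It denotes a language $h_\nu$ through a fixed map, which need not be computable.
(b) A successful output must satisfy $|\nu|\le poly(n,s)\,\varepsilon^{-\alpha}$, for a fixed polynomial and a constant $0\le\alpha<1$.

**Lemma 2.1** (Blumer et al.[2])
Let $H$ be a finite family of subsets of $\Sigma^{[n]}$, and draw at least $(\ln|H|+\ln(1/\delta))/\varepsilon$ examples. With probability at least $1-\delta$, every member of $H$ consistent with them has error less than $\varepsilon$.

**Remark 2.1**
If $\alpha=1$ were allowed, every class would satisfy Definition 2.2. Let $\nu$ be a list of $O(s/\varepsilon)$ examples, and let $h_\nu$ be a consistent concept with a shortest name.

The *statistical distance* $\Delta(X,Y)$ of two distributions is the largest difference between the probabilities that they give to one event.

**Lemma 2.2** (Drucker;[6] in this form Dell,[5] Lemma 8)
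Let $F:\{0,1\}^N\to\{0,1\}^\ell$ be a randomized map. Let $F_{i,b}$ be its output distribution on a uniformly random input whose $i$th bit is fixed to $b$. Then

$$\frac1N\sum_{i=1}^N\Delta(F_{i,0},F_{i,1})\le\sqrt{(2\ln2)\,\ell/N}.$$

**Lemma 2.3** (Sahai and Vadhan;[17] see Dell,[5] Theorem 5)
Given two circuits that sample distributions $X$ and $Y$, the promise problem of distinguishing $\Delta(X,Y)\le1/10$ from $\Delta(X,Y)\ge2/5$ is in **NP**/poly ∩ **coNP**/poly.

We write **NC**/poly for the languages with nonuniform circuits of polynomial size and polylogarithmic depth.

## §3 Short Hypotheses Are Hard to Find

Fix a language $K$ and a length $d$. We consider just two concepts on pairs $(u,v)$ of words of length $d$, namely "$u\in K$" and "$v\in K$."

An *item* is a triple $(u,v,b)$ with $u,v\in\Sigma^d$ and $b\in\{0,1\}$. A sequence of items is *legal* if $b=K(u)$ holds in all its items, or $b=K(v)$ holds in all its items. An item is *neutral* if $b=K(u)=K(v)$.

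**Definition 3.1**
A *sketch* for $K$ at length $d$ is a randomized map $f$ from sequences of $N$ items to $\{0,1\}^\ell$, where $\ell\ge1$ and $N\ge800\,\ell$, with the following property. There is a function $g$ such that, for every legal sequence $\mathbf z$ and every item $(u,v,b)$ of $\mathbf z$,

$$\Pr[\,g(f(\mathbf z),u,v)=b\,]\ge 9/10.$$

Nothing is assumed about the complexity of $g$, or about the value of $f$ on illegal sequences.

**Theorem 3.1**
Suppose that, at every length $d$ at which $K$ is not constant, $K$ has a sketch computed by a randomized circuit of size polynomial in $d$.

(1) $K$ is in **NP**/poly ∩ **coNP**/poly.
(2) If, in addition, the circuits have polylogarithmic depth and $\ell=O(\log d)$, then $K$ is in **NC**/poly.

**Proof**
Fix $d$ such that $U=K\cap\Sigma^d$ and $V=\Sigma^d-K$ are both nonempty. The other lengths are handled by advice. Let $Z$ be the set of neutral items, so that $1\le|Z|\le4^d$, and fix $z_0\in Z$.

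A *context* $C$ consists of a position $i\le N$ and a neutral item $z_j$ for each position $j\ne i$. For any item $z$, neutral or not, form a random sequence as follows. Position $i$ holds $z$. Independently for each $j\ne i$, position $j$ holds $z_j$ or $z_0$ with equal probability. Let $D_C(z)$ be the distribution of $f$ on this sequence.

For contexts $C_1,\dots,C_J$, let $D(z)$ be the distribution of a pair $(j,y)$, where $j$ is uniform in $\{1,\dots,J\}$ and $y$ is drawn from $D_{C_j}(z)$. Call $z$ *near* if $\Delta(D(z),D(z_0))\le1/10$, and *far* if this distance is at least $2/5$. The first claim follows Drucker's use of the minimax theorem.[6]

**Claim 1**
There are $J=O(d)$ contexts for which every neutral item is near.

**Proof**
Put $\phi(C,z)=\Delta(D_C(z),D_C(z_0))$. Let $\mu$ be any distribution on $Z$, and draw $z_1,\dots,z_N$ independently from $\mu$. For $\beta\in\{0,1\}^N$, let $F(\beta)$ be the value of $f$ on the sequence that has $z_j$ where $\beta_j=1$ and $z_0$ where $\beta_j=0$. Let $C^i$ be the context $(i,(z_j)_{j\ne i})$. Lemma 2.2 gives

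$$\frac1N\sum_i\phi(C^i,z_i)\le\sqrt{(2\ln2)/800}<\frac1{20}.$$

Since $z_i$ is independent of $C^i$, some fixed context $C$ satisfies $\mathbf E_{z\sim\mu}\,\phi(C,z)\le1/20$.

This holds for every $\mu$. By the minimax theorem, there is a distribution on contexts under which $\mathbf E_C\,\phi(C,z)\le1/20$ for every $z\in Z$. Draw $C_1,\dots,C_J$ independently from it, where $J$ is the least power of two with $J\ge400d$. We have

$$\Delta(D(z),D(z_0))=\frac1J\sum_j\phi(C_j,z).$$

For a fixed $z\in Z$, Hoeffding's inequality shows that this exceeds $1/10$ with probability at most $e^{-J/200}<4^{-d}$. Hence some choice works for all $z\in Z$. ■

We fix these contexts.

**Claim 2**
If $u\in U$ and $v\in V$, then at least one of $(u,v,1)$ and $(u,v,0)$ is far.

**Proof**
Inserting $(u,v,1)$ among neutral items gives a sequence labelled by the first concept. Inserting $(u,v,0)$ gives one labelled by the second. Both sequences are legal. The event $g(y,u,v)=1$ therefore has probability at least $9/10$ under $D(u,v,1)$ and at most $1/10$ under $D(u,v,0)$. These two distributions are thus at distance at least $4/5$, and the triangle inequality gives the claim. ■

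We do not control which of the two labels is far. A halving argument, of the kind that Ko[12] used for selective sets, shows that one label is enough.

**Claim 3**
At least one of the following holds.

(a) There is $U_0\subseteq U$ with $|U_0|\le d+1$ such that, for every $v\in V$, some item $(u,v,1)$ with $u\in U_0$ is far.
(b) There is $V_0\subseteq V$ with $|V_0|\le d+1$ such that, for every $u\in U$, some item $(u,v,0)$ with $v\in V_0$ is far.

**Proof**
Start with $U'=U$, $V'=V$ and $U_0=V_0=\emptyset$. Repeat the following while $U'$ and $V'$ are both nonempty. By Claim 2, there is a label $b$ such that $(u,v,b)$ is far for at least half of the pairs in $U'\times V'$. If $b=1$, some $u\in U'$ makes $(u,v,1)$ far for at least half of the words $v\in V'$. Add $u$ to $U_0$ and remove those words from $V'$. If $b=0$, symmetrically add a word to $V_0$ and remove at least half of $U'$.

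Either set is empty after being halved $d+1$ times. We obtain (a) if $V'$ becomes empty, and (b) if $U'$ does. ■

Now let $x\in\Sigma^d$ be an input.

In case (a), consider the items $(u,x,1)$ with $u\in U_0$. If $x\in K$, they are all neutral, and hence all near. If $x\notin K$, one of them is far.

In case (b), consider the items $(x,v,0)$ with $v\in V_0$. If $x\notin K$, they are all near. If $x\in K$, one of them is far.

In both cases it remains to distinguish "all near" from "one far" for at most $d+1$ items. The advice consists of the case, the set $U_0$ or $V_0$, the item $z_0$, the contexts, and the circuit for $f$. From it we can build circuits that sample each $D(z)$.

Lemma 2.3 provides two nonuniform nondeterministic verifiers. The first accepts near items and rejects far ones, and the second does the opposite. We recognize "all near" by running the first verifier on every item. We recognize "one far" by guessing an item and running the second. Items that are neither near nor far occur only together with a far item, so they affect neither test. This proves (1).

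For (2), all the distributions $D(z)$ live on one set of size $Q=J2^\ell$, which is polynomial in $d$. Draw $O(Q^2d)$ samples in parallel from each of the at most $d+2$ distributions involved. By Hoeffding's inequality, except with probability less than $2^{-d}$, all empirical point probabilities are correct to within $1/(20Q)$. Every empirical distance is then correct to within $1/20$, so comparing it with $1/4$ separates near from far. Sampling, counting and comparing take polylogarithmic depth. Some fixed choice of the random bits works for all $2^d$ inputs. ■

**Theorem 3.2**
Let $\mathcal C$ be learnable with short hypotheses. Suppose that, at every length $d$ at which $K$ is not constant, there are concepts $A,B\in\mathcal C$ and a circuit $e$, with names and circuit of size polynomial in $d$, such that

$$A(e(u,v))=K(u),\qquad B(e(u,v))=K(v)\qquad(u,v\in\Sigma^d).$$

Then $K$ is in **NP**/poly ∩ **coNP**/poly.

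**Proof**
Let $n$ bound the length of $e(u,v)$, and let $s$ bound the lengths of the two names. Since $\alpha<1$, there is a power of two $N$, polynomial in $d$, such that $\ell=\lfloor poly(n,s)N^\alpha\rfloor+1$ satisfies $800\,\ell\le N$.

Given $N$ items, run the learner with $\varepsilon=1/N$, stopping it at its time bound. Whenever it asks for an example, choose one of the items $(u,v,b)$ uniformly and supply $\langle e(u,v),b\rangle$. If it outputs $\nu$ with $|\nu|<\ell$, let $f$ output the word $\nu10\cdots0$ of length $\ell$. Otherwise let $f$ output $0^\ell$. Put $g(\nu10\cdots0,u,v)=h_\nu(e(u,v))$.

On a legal sequence, the learner sees examples of $A$ or of $B$. With probability at least $9/10$ it outputs a short hypothesis of error less than $1/N$, and such a hypothesis is correct on every item. Thus $f$ is a sketch, and Theorem 3.1 (1) applies. ■

**Theorem 3.3**
The class of pattern languages is not learnable with short hypotheses unless **NP** ⊆ **coNP**/poly.

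**Proof**
As in Schapire's argument,[19] we use one pattern for all instances of a given size. For $d=\binom a3$, read $u\in\Sigma^d$ as a family of triples from $\{1,\dots,a\}$. Put $u\in K$ if the points can be colored with two colors so that no triple of the family is monochromatic. Words of other lengths are not in $K$. This language is **NP**-complete.[14]

With the triples in a fixed order, define

$$\pi=\prod_{i=1}^a x_ix_i'1\prod_{T=\{i,j,l\}}x_ix_jx_l\,y_T\,1\;x_i'x_j'x_l'\,y_T'\,1,$$

$$\hat u=(0001)^a\prod_T0^{c_T}1\,0^{c_T}1,$$

where $c_T=6$ if $T$ belongs to the family $u$, and $c_T=7$ otherwise. Let $\rho=z_11z_21\cdots z_{a+2d}1$, with new variables, and put $e(u,v)=\hat u\hat v$.

The patterns $\pi\rho$ and $\rho\pi$ contain as many 1's as $e(u,v)$. In any match, therefore, every variable receives a word in $0^+$, and the blocks between the 1's are matched in order. The pattern $\rho$ matches every $\hat u$.

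In a match of $\pi$ with $\hat u$, exactly one of $x_i,x_i'$ receives $00$ and the other receives $0$. This choice colors the point $i$. Three such variables followed by a fresh variable can always produce $0^7$. They can produce $0^6$ if and only if they do not all receive $00$. Hence $\pi$ matches $\hat u$ if and only if $u\in K$.

Theorem 3.2 now applies with $A=L(\pi\rho)$ and $B=L(\rho\pi)$. ■

By Remark 2.1, the condition $\alpha<1$ cannot be relaxed to $\alpha\le1$.

## §4 Unlearnable Classes of Polynomial Dimension

The counting argument that bounds the dimension in [15] can be turned into a procedure that shortens hypotheses.

**Lemma 4.1**
Fix $m$ and $r$. Given $n$ and a name in H-EFS$(m,*,*,r)$ or LB-EFS$(m,*,*,*)$, we can compute in polynomial time a name of length polynomial in $n$ alone that defines the same subset of $\Sigma^{[n]}$.

**Proof**
Let the system be hereditary. Every argument in a proof tree of $p(w)$ is a subword of $w$. Since substitutions do not shorten patterns, we may delete each clause whose head has a pattern longer than $n$. We may also delete each clause that uses a predicate symbol occurring in no head of the original system. The patterns of a remaining head have at most $rn^2$ subwords, so its body has at most $m(rn^2)^r$ distinct atoms. Remove repeated atoms, and rename the variables and predicate symbols consecutively.

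Let the system be length-bounded. The total length of the arguments does not increase along a branch of a proof tree. We may therefore delete each clause whose head has total length greater than $n$. Every remaining body also has total length at most $n$, and we rename as before. ■

**Theorem 4.1**
Let $m,r\ge1$ be constants, and let $t\ge0$ be a constant or ∗. Unless **NP** ⊆ **coNP**/poly, none of H-EFS$(m,*,t,r)$, LB-EFS$(m,*,t,r)$ and LB-EFS$(m,*,t,*)$ is polynomial-time learnable.

**Proof**
Each class admits all the systems $\{p(\pi)\}$. A learner for it, followed by the procedure of Lemma 4.1, learns pattern languages with short hypotheses and $\alpha=0$. Apply Theorem 3.3. ■

The class LB-EFS$(m,*,*,*)$ is the one left open in [15]. For large $m$ a weaker assumption suffices, and the hardness remains when all four parameters are bounded.

**Theorem 4.2**
There is $m_0$ with the following property. Let $m\ge m_0$ be a constant, and let each of $k,t,r$ be a positive constant or ∗. Then LB-EFS$(m,k,t,r)$ is polynomial-time learnable if **P** = **PSPACE**, and only if **PSPACE** ⊆ **NP**/poly.

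**Proof**
To decide membership, guess a proof from the root, keeping the list of atoms still to be proved. Their arguments have total length at most $|w|$, so membership is in **PSPACE** by Savitch's theorem. A consistent name of length at most $s$ can thus be found in polynomial space. Lemma 2.1 gives the first assertion.

For the second, choose a **PSPACE**-complete language $K$ decidable in linear space. There are two one-tape machines, with a common tape alphabet, that decide $u\in K$ and $v\in K$ respectively on the input ${\vdash}u\#v{\dashv}$ without passing the end markers. Let $e(u,v)$ be this input in a fixed binary block code.

Each machine can be simulated on $e(u,v)$ by a finite control that repeatedly removes the first bit of a word and appends one bit. The control sweeps around the tape and holds a few adjacent blocks in a buffer. It emits filler blocks while the buffer is first filled, and passes over them afterwards.

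Express a move from state $q$ to state $q'$ that removes $a$ and appends $b$ by the clause $q(ax)\leftarrow q'(xb)$. Add the fact $q(x)$ for the accepting state $q$, and let $p$ be the initial state. For some $m_0$, this gives two fixed concepts $A,B$ in LB-EFS$(m_0,1,1,1)$ as required by Theorem 3.2. By Lemma 4.1, a learner for the class yields one with short hypotheses. Hence $K\in$ **NP**/poly. ■

## §5 Learnable Classes of Exponential Dimension

We next show that the two larger families have room for the sample and for a search program.

**Lemma 5.1**
Given $n$ in unary and a one-tape Turing machine $M$, we can construct in polynomial time a name in VB-EFS$(9,2,2,1)$ whose language agrees with that of $M$ on the nonempty words of $\Sigma^{[n]}$.

**Proof**
Following Post,[16] we first construct an alphabet $\Theta\supseteq\Sigma$, pairs $(u_i,v_i)$ of nonempty words for $1\le i\le I$, and nonempty words $\sigma,\omega$ with the following property. The machine accepts $w$ if and only if $\sigma w$ can be turned into $\omega$ by steps

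$$u_i\gamma\to\gamma v_i\qquad(\gamma\in\Theta^+).$$

To do so, take the usual rewriting rules on configurations ${\vdash}\cdots{\dashv}$, including rules that shrink an accepting configuration to one letter $f$. Add a new letter $\#$ and the pairs $(a,a)$ for all $a\in\Theta$. Put $\sigma={\dashv}\#{\vdash}q_0$ and $\omega=\#f$. The words reachable from $\sigma w$ are exactly the cyclic shifts of the words $\#\gamma$ with $\gamma$ derivable from ${\vdash}q_0w{\dashv}$.

Encode the $j$th letter of $\Theta$ by $0^j1$, and call this prefix code $h$. The five *markers*

$$\mathsf L=01^30,\quad\mathsf R=01^40,\quad\mathsf S=01^50,\quad\mathsf E=01^60,\quad\mathsf G=01^{n+7}0$$

serve as left bracket, right bracket, separator, equality sign and guard. Define the *blocks*

$$B_i=\mathsf L\;xy\,h(v_i)\;\mathsf E\;h(u_i)\;\mathsf S\;y\,h(v_i)\;\mathsf R.$$

The system is

$$\begin{array}{ll}
(1)&p(x)\leftarrow q(x\,\mathsf G\,h(\sigma))\\
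(2)&q(0x)\leftarrow q(x\,h(0))\\
(3)&q(1x)\leftarrow q(x\,h(1))\\
(4)&q(\mathsf G\,xy)\leftarrow c(B_1\cdots B_I)\\
(5)&c(xy)\leftarrow c(x)\\
(6)&c(xy)\leftarrow c(y)\\
(7)&c(\mathsf L\,x\,\mathsf S\,y\,\mathsf R)\leftarrow eq(xy),\ q(\mathsf G\,y)\\
(8)&eq(x\,\mathsf E\,x)\\
(9)&q(\mathsf G\,h(\omega)).
\end{array}$$

It obeys the required bounds. We read a proof of $p(w)$, with $|w|\le n$, from the root.

After (1), the only run of $n+7$ ones lies in the displayed $\mathsf G$. Hence only (2) and (3) apply until $w$ is consumed, and we arrive at $q(\mathsf G\,h(\sigma w))$.

Consider any goal $q(\mathsf G\,h(\gamma))$. If (2) is applied to it, then (3) must follow, and the long run is destroyed. No such run can form again, so that branch never ends. A proof must therefore use (9), in which case $\gamma=\omega$, or use (4) with $xy=h(\gamma)$.

In the latter case, clauses (5)–(7) succeed exactly when the instantiated word $B_1\cdots B_I$ has a subword $\mathsf Lx'\mathsf Sy'\mathsf R$ such that $eq(x'y')$ and $q(\mathsf Gy')$ are provable. The text between the displayed markers contains no $11$, and each marker begins and ends with $0$. Thus markers occur only where displayed. Let the chosen $\mathsf L,\mathsf S,\mathsf R$ lie in blocks $i'\le i\le i''$. Joining $x'$ to $y'$ creates a run of at most two ones, so the sequence of markers in $x'y'$ is

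$$(\mathsf{ESRL})^{i-i'}\ \mathsf E\ (\mathsf{RLES})^{i''-i}.$$

By (8), some $\mathsf E$ in this sequence has equal sequences on its two sides. The left one is empty or begins with $\mathsf E$. The right one is empty or begins with $\mathsf S$ or $\mathsf R$. Hence both are empty, and $i'=i=i''$.

Clause (8) now says $xy\,h(v_i)=h(u_i)\,y\,h(v_i)$, that is, $x=h(u_i)$. Since $h$ is a prefix code, $\gamma=u_i\gamma'$ and $y=h(\gamma')$ for some nonempty $\gamma'$. The next goal is $q(\mathsf G\,h(\gamma'v_i))$.

Conversely, every step $u_i\gamma'\to\gamma'v_i$ is carried out by choosing this split and the block $B_i$. Thus $p(w)$ is provable if and only if $M$ accepts $w$. ■

Membership is undecidable for this class, so even the hypothesis cannot search for a consistent system. It searches among finite approximations instead. Soloveichik[22] runs candidates side by side for a similar purpose.

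**Theorem 5.1**
VB-EFS$(m,k,t,r)$ is polynomial-time learnable whenever $m\ge9$, $k\ge2$, $t\ge2$ and $r\ge1$. Any of the parameters may be ∗.

**Proof**
Let $L_j(\Gamma,p)$ be the set of words with a proof tree of at most $j$ symbols. These sets are computable and increase with $j$. For a fixed name, their restrictions to $\Sigma^{[n]}$ form a chain, so at most $2^{n+1}$ of them are distinct. The family $H$ of all these restrictions, for names of length at most $s$, therefore has at most $2^{s+n+2}$ members.

The learner draws a sample $S$ of the size that Lemma 2.1 requires for this bound. It then writes a machine $M_S$ that contains $S$ and $s$ and acts as follows on input $w$. For $j=1,2,\dots$, it goes through the names of length at most $s$ until it finds a set $L_j(\Gamma,p)$ consistent with $S$. It accepts if $w$ belongs to this set.

The search ends, because the target is consistent with $S$ at every sufficiently large stage. Its result does not depend on $w$. The learner outputs the system that Lemma 5.1 constructs from $M_S$, without running the machine. On $\Sigma^{[n]}$, this system defines a member of $H$ consistent with $S$, and Lemma 2.1 applies. ■

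For hereditary systems we simulate machines with bounded space. A *game* is a Boolean circuit computing a map

$$next:\{0,1\}^\kappa\times\{0,1\}\times\{0,1\}\to\{0,1\}^\kappa.$$

Its *winning positions* form the least set that contains every position with first bit 1, and contains $z$ whenever, for some $b$, it contains both $next(z,b,0)$ and $next(z,b,1)$. The game is *solitaire* if $next$ ignores its last argument. For $|w|\le n$, put $code(w)=0^{n-|w|}1w$.

The use of arguments as a circular tape comes from the proof of Theorem 4.2 in [15]. Gottlob and Papadimitriou[8] showed that very few Datalog rules of large arity suffice for hard computations. The spacing of gates below resembles the way in which Jeż and Okhotin[10] pack several sets of numbers into one.

**Lemma 5.2**
Given a game, $n<\kappa$ and $\gamma\in\{0,1\}^{\kappa-n-1}$, we can construct in polynomial time a hereditary EFS $\Gamma$ with eight clauses such that:

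(a) for $2\le|w|\le n$, we have $w\in L(\Gamma,p)$ if and only if $\gamma\,code(w)$ is winning;
(b) $L(\Gamma,p)$ has no word of length one;
(c) every body has at most two atoms, and at most one if the game is solitaire.

**Proof**
We first turn the game into a cyclic network of gates $1,\dots,G$.

- Gates $1,\dots,\kappa$ hold the position.
- Gate $\kappa+1$ is *existential* and gate $\kappa+2$ is *universal*. They supply the last two arguments of $next$ and have no incoming wires.
- The other gates are NOR gates with wires from earlier gates. They compute the complements of the bits of $next$.
- Each gate $i\le\kappa$ is a NOR gate with a single wire, coming from the gate that computes the complement of the $i$th bit.

Updating the gates in order, each from the latest values of its inputs, performs one move of the game.

Put $\tau_g=2G(g-1)^2+(g-1)$ and $R=2\tau_G+1$. Gate $g$ is updated at the times congruent to $\tau_g$ modulo $R$. All other times are *idle*.

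For $g\ne g'$, the integer $\tau_{g'}-\tau_g$ determines $g'-g$ by its residue modulo $2G$, and then determines $g'+g$. These integers lie between $-\tau_G$ and $\tau_G$, so they are distinct modulo $R$. Let $E\subseteq\{1,\dots,R-1\}$ consist of the residues $\tau_{g'}-\tau_g$ for the wires $g\to g'$. It follows that

$$(\tau_{g'}-\tau_g)\bmod R\in E\iff\text{there is a wire }g\to g'.\tag{$\dagger$}$$

Define $E'\subseteq E$ in the same way, omitting the wires that leave the universal gate.

The *state* at time $\tau$ consists of four bit vectors $A,A',X,X'$, indexed by $0,\dots,R-1$. Index $i$ refers to time $\tau+i$.

- $A_i=1$ if and only if a gate is due at that time.
- $A'_i=1$ if and only if a gate other than the existential one is due.
- $X_i=1$ if and only if a gate is due and no wire has brought it a 1 since its last update.
- $X'_i=X_i\wedge A'_i$.

At time 0, the entries of $X$ for gates $1,\dots,\kappa$ are instead the bits of the initial position, and those for all other gates are 1. Thus, whenever a NOR gate is due, $X_0$ is its value.

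For $F\subseteq\{1,\dots,R-1\}$, let $T_F$ be the following operation. Set $X_i$ and $X'_i$ to 0 for $i\in F$. Set $X_0$ to $A_0$ and $X'_0$ to $A'_0$. Then rotate all four vectors one place to the left. Every entry of the result is an old entry or the constant 0. We use two rules.

(i) If $X'_0=0$, we may continue with $T_\emptyset$.
(ii) If $X_0=1$, we may continue with both $T_E$ and $T_{E'}$.

By $(\dagger)$, when a gate is due, $T_E$ sends a 1 along exactly the wires that leave it. The other entries that it clears belong to idle times and are already 0. The operation $T_{E'}$ gives the same result as $T_E$, except at the universal gate, where it gives the same result as $T_\emptyset$. Consequently:

- at an idle time only (i) applies, and the clock advances;
- at a NOR gate exactly one rule applies, and it transmits the value of the gate;
- at the existential gate either rule may be chosen, giving it the value 0 or 1;
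- at the universal gate only (ii) applies, and both values must be followed.

Call a state *final* if $X_0=1$ and $A$ has its initial value. Since the differences $\tau_{g'}-\tau_g$ are distinct, no nontrivial rotation fixes $A$. The final states are therefore the beginnings of rounds whose position has first bit 1. Hence a position is winning if and only if its initial state is the root of a finite tree, built by (i) and (ii), whose leaves are final.

It remains to write these rules as hereditary clauses. The input need not contain both letters, so we represent the bit 0 by a proper prefix of the input and the bit 1 by the whole input. The variables $y_0,y_1$ carry these two distinct words. With $a$ ranging over $\Sigma$, the clauses are

$$\begin{array}{ll}
(1)&p(xy)\leftarrow q_1(x,xy,xy,\underbrace{x,\dots,x}_{n},xy)\\
(2_a)&q_1(y_0,y_1,ax,z_0,\dots,z_n)\leftarrow q_1(y_0,y_1,x,z_1,\dots,z_n,y_a)\\
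(3_a)&q_1(y_0,y_1,a,z_0,\dots,z_n)\leftarrow q_2(y_0,y_1,Init(z_1,\dots,z_n,y_a))\\
(4)&q_2(y_0,y_1,W_1)\leftarrow q_2(y_0,y_1,T_\emptyset W_1)\\
(5)&q_2(y_0,y_1,W_2)\leftarrow q_2(y_0,y_1,T_EW_2),\ q_2(y_0,y_1,T_{E'}W_2)\\
(6)&q_2(y_0,y_1,W_3).
\end{array}$$

Here $Init(\cdot)$ is the state at time 0 for the position consisting of $\gamma$ followed by the listed bits. Constant bits in $Init$ and $T_F$ are written as $y_0$ and $y_1$. Each $W_j$ is a list of $4R$ distinct new variables, with the following exceptions. In $W_1$, the entry $X'_0$ is $y_0$. In $W_2$ and $W_3$, the entry $X_0$ is $y_1$. In $W_3$, the vector $A$ is its initial value, spelled with $y_0$ and $y_1$.

Clause (1) is hereditary, and in the other bodies every argument is a variable of the head. Clause (1) applies exactly to words of length at least two. Clauses $(2_a)$ and $(3_a)$ shift the input into a register that starts as $0^n1$ and ends as $code(w)$. Clauses (4), (5) and (6) express rule (i), rule (ii) and finality. For a solitaire game, we omit the second body atom of (5). ■

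**Theorem 5.2**
H-EFS$(m,*,t,*)$ is polynomial-time learnable whenever $m\ge10$ and $t\ge1$. Either parameter may be ∗.

**Proof**
Given a hereditary system and $w$, every atom in a proof of $p(w)$ has polynomial size. An alternating machine can guess a clause instance for the current atom and branch universally over its body. Membership is thus in alternating polynomial space, which equals **EXPTIME**.[4] For $t=1$ no universal branching is needed, and membership is in **PSPACE**.

Consider the following problem: given $1^s$, a sample $S$ and $code(w)$, decide whether $w$ belongs to the language of the first name of length at most $s$ consistent with $S$. By trying all names, we see that this problem is in **EXPTIME**, and in **PSPACE** for $t=1$.

Take an alternating polynomial-space machine for it, deterministic if $t=1$. For given $s,S,n$, its configurations are the positions of a game that can be constructed in polynomial time. The first bit marks acceptance, rejecting configurations repeat forever, and the last $n+1$ bits store $code(w)$. The game is solitaire if $t=1$.

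The learner draws $S$ and applies Lemma 5.2 to this game. It adds the fact $p(a)$ for each letter $a$ that is a positive example. The result has at most ten clauses and is consistent with $S$. On $\Sigma^{[n]}$, it agrees with a language having a name of length at most $s$, except possibly on the two words of length one. There are at most $2^{s+3}$ such sets, so a polynomial sample suffices by Lemma 2.1. ■

## §6 NC-learnability

For parallel learning in the sense of Vitter and Lin,[23] Miyano et al. required systems to be length-bounded as well as hereditary, because hereditary membership can be **P**-complete. In view of Section 5, this reason alone does not show that a further restriction is needed. We now prove that one is.

Say that a class is *learnable by shallow circuits* if the learner of Definition 2.1 is realized by randomized circuits that take the examples as input, with size polynomial and depth polylogarithmic in $1/\varepsilon,1/\delta,n,s$. We require no uniformity, so every **NC**-learnable class has this property.

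**Theorem 6.1**
For all sufficiently large constants $m,k,t,r$, the class H-EFS$(m,k,t,r)$ is learnable by shallow circuits if and only if **P** ⊆ **NC**/poly.

**Proof**
The learner of Theorem 5.1 in [15] applies a deterministic polynomial-time algorithm to a sample. If **P** ⊆ **NC**/poly, this algorithm has shallow circuits.

For the converse, let $K$ be **P**-complete under logarithmic-space reductions. We use random padding to make long constants useless in a hypothesis. For $u,v\in\Sigma^d$ and $\rho\in\Sigma^{2d}$, let $e(u,v,\rho)$ be the word of length $n=4d$ with $uv$ in its odd places and $\rho$ in its even places. Taking the union over all $d\ge1$, define

$$A=\{e(u,v,\rho)\mid u\in K\},\qquad B=\{e(u,v,\rho)\mid v\in K\}.$$

Ikeda and Arimura[9] proved that hereditary EFSs define exactly the languages of nonempty words in **P**. Hence $A$ and $B$ belong to H-EFS$(m,k,t,r)$ for all sufficiently large constants. Let the constant $s$ bound the lengths of their names.

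Put $\lambda=2\lceil\log_2(4mn)\rceil$. Call a clause *long* if a pattern of its head contains $\lambda$ consecutive constants. To *prune* a system, delete its long clauses and rename its variables and predicate symbols consecutively. Pruning a name in the class takes logarithmic space, and hence polylogarithmic depth. It has two further properties.

First, every pattern of a pruned system is shorter than $(k+1)\lambda$, and there are at most $m(t+1)r$ patterns. A pruned system can therefore be encoded in $\ell=O(\log d)$ bits, whatever the size of the original.

Second, for fixed $u,v$, pruning changes the answer on $e(u,v,\rho)$ for at most a quarter of the words $\rho$. To see this, choose $\lambda$ consecutive constants from the head of each long clause. By heredity, a proof can use the clause only if the chosen word occurs in $e(u,v,\rho)$. An occurrence at a given place fixes $\lambda/2$ bits of $\rho$. The probability that any of the chosen words occurs is thus at most $mn2^{-\lambda/2}\le1/4$.

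Let $N$ be the least power of two with $N\ge800\,\ell$. Given $N$ items, run the learner with $\varepsilon=1/(4N)$ and $\delta=1/10$. Produce each example $\langle e(u,v,\rho),b\rangle$ by choosing an item and a fresh $\rho$ uniformly. Let $f$ output the pruned hypothesis, or $0^\ell$ if the learner does not return a name. Let $g$, on input a pruned system and $u,v$, be the majority answer of that system on the words $e(u,v,\rho)$.

On a legal sequence, the learner sees examples of $A$ or of $B$. With probability at least $9/10$, its hypothesis has error less than $1/(4N)$. For each item, it then errs on less than a quarter of the words $\rho$. After pruning it errs on less than half of them, so $g$ returns the correct label.

Thus $f$ is a sketch of polynomial size and polylogarithmic depth, with $\ell=O(\log d)$. Theorem 3.1 (2) gives $K\in$ **NC**/poly. ■

## §7 Conclusion

In the classes studied here, a learner can avoid deciding membership when its hypothesis can hold the sample and search through it. Nine variable-bounded clauses or ten hereditary clauses are enough for this. In H-EFS$(m,*,*,r)$ and LB-EFS$(m,*,*,*)$, the restrictions that give polynomial dimension also force the learner to compress the sample. Efficient compression of this kind would collapse the polynomial hierarchy, however the hypotheses were evaluated. For H-EFS$(m,k,t,r)$ the compression is to logarithmic length, and nonuniform parallel learning is exactly as hard as parallel evaluation.

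Several questions remain. We do not know whether the assumption in Theorem 3.3 can be weakened to **NP** ⊄ **P**/poly, or whether the gap between the two conditions of Theorem 4.2 can be closed. The numbers nine and ten are not claimed to be the least possible. Finally, our methods do not decide the learnability of H-EFS$(*,*,t,r)$. Its hypotheses can store the sample, but their membership problem is only in **NP**, which seems too weak for the search.
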